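\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{rmrk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\di}{\,{\rm d}}
\newcommand{\e}{\varepsilon}

\title{Optimality of initial vaccination in an age-structured SIR model:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of a limited stock of vaccines, over time and over age classes, in an SIR model with nonlocal contamination. Almeida, Ducasse and Paparelli proved that this control problem has the same value as a static one, where all the doses are given at time zero.

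We give a short, self-contained proof of their theorem, which needs neither spectral theory nor a compactness theorem in a function space. It rests on the observation that, in the final size equation, a delay in vaccination amounts to an increase of the initial number of infectious individuals. The argument also bounds the cost of the delay, and it removes a restriction on the stock from their description of an optimal allocation.
\end{abstract}

\section{Introduction}

\subsection{The age-structured model with vaccination}

The SIR model of Kermack and McKendrick \cite{KM} follows a population whose members are successively susceptible, infectious and removed. This note concerns the following version with age structure and vaccination, studied by Almeida, Ducasse and Paparelli \cite{ADP}:
\begin{equation}\label{syst}
\left\{
\begin{aligned}
\partial_t S(t,x) &= -S(t,x)\int_\X \beta(x,y)I(t,y)\di y-\nu(t,x), && t>0,\ x\in\X,\\
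\partial_t I(t,x) &= S(t,x)\int_\X \beta(x,y)I(t,y)\di y-\mu(x)I(t,x), && t>0,\ x\in\X,
\end{aligned}
\right.
\end{equation}
with initial datum $(S_0,I_0)$. The age $x$ ranges over $\X=[0,A]$, and $S$, $I$ are the densities of susceptible and infectious individuals. The kernel $\beta$, which may be non-symmetric, governs transmission. The infectious die at rate $\mu$, and the vaccination rate $\nu$ is the control.

The main theorem of \cite{ADP} says that the best one can do with a given stock of vaccines is to use it at once. Our purpose is to prove this by elementary means.

\subsection{The model without vaccination}\label{sec classical}

For $\nu\equiv0$, system \eqref{syst} is Kendall's model \cite{Kendall}. Following Diekmann \cite{Diekmann} and Thieme \cite{Thieme}, such models are commonly studied through the \emph{cumulative force of infection}
\begin{equation}\label{def u}
u(t,x):=\int_0^t\!\int_\X\beta(x,y)I(\tau,y)\di y\di\tau .
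\end{equation}
Its limit as $t\to+\infty$ solves a nonlinear integral equation, called the \emph{final size equation}; see \cite{Inaba} for a recent account.

Uniqueness for final size equations can be obtained from the spectral properties of the next-generation operator, as in \cite{ABNPV}. It can also be obtained by looking at an extremum of the ratio of two solutions. This is Krasnosel'skii's method for concave operators \cite{Kras}, used for instance in \cite[Theorem 5.4]{BCDI} and \cite[Propositions 3 and 8]{Inaba}. Lemma \ref{lem comp} below is a quantitative form of that classical argument.

\subsection{The two optimization problems}

We keep the setting and the notation of \cite{ADP}. A stock $K\geq0$ of vaccines is given.

\medskip
\noindent\textbf{The Optimal Vaccination Problem.} A control is admissible if it keeps $S$ non-negative:
$$
\V:=\{\nu\in L^1_tC^0_x\cap C^0_{t,x}\ :\ \nu\geq0 \text{ and } S\geq0\text{ on }\R^+\times\X\}.
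$$
For $\nu\in\V$, write $\nu_\infty:=\int_0^\infty\nu(t,\cdot)\di t$, which is a continuous function, and $S_\infty:=\lim_{t\to+\infty}S(t,\cdot)$. One wants to maximize the number of individuals who escape infection:
$$
\text{(OVP)}\qquad
\boxed{\ \text{maximize }\ \N(\nu):=\int_\X(S_\infty+\nu_\infty)\ \text{ over }\nu\in\V\text{ with }\int_\X\nu_\infty\leq K.\ }
$$

\medskip
\noindent\textbf{The Initial Vaccination Problem.} Let $\V^\star:=\{v\in L^1(\X):0\leq v\leq S_0\}$. For $v\in\V^\star$, let $(S^\star,I^\star)$ solve \eqref{syst} with $\nu\equiv0$ and initial datum $(S_0-v,I_0)$, and let $S^\star_\infty:=\lim_{t\to+\infty}S^\star(t,\cdot)$. The static problem reads
$$
\text{(IVP)}\qquad
\boxed{\ \text{maximize }\ \N^\star(v):=\int_\X(S^\star_\infty+v)\ \text{ over }v\in\V^\star\text{ with }\int_\X v\leq K.\ }
$$

Apart from \cite{ADP}, the closest result we know is due to Penn and Donnelly \cite{PD}. They consider finitely many groups, within which doses are distributed at random among the unvaccinated, and show that the total number of infections decreases with the vaccination effort.

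\subsection{Hypotheses and main results}

The assumptions are those of \cite{ADP}.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item $S_0$ and $I_0$ are continuous on $\X$, with $S_0>0$, $I_0\geq0$ and $I_0\not\equiv0$.
\item $\beta$ is continuous and positive on $\X\times\X$.
\item $\mu$ is continuous and positive on $\X$.
\end{enumerate}

The following statement gathers \cite[Theorem 3]{ADP} and the refinements that accompany it there. Only the strict inequality in (i) and the rate in (iii) are additions.

\begin{thrm}\label{th main}
For every $K\geq0$,
\begin{equation}\label{equiv}
\sup_{\nu\in\V,\ \int_\X\nu_\infty\leq K}\N(\nu)=\sup_{v\in\V^\star,\ \int_\X v\leq K}\N^\star(v).
\end{equation}
More precisely:
\begin{enumerate}[label=(\roman*)]
\item Let $\nu\in\V$ and $v=\nu_\infty$. Then $v\in\V^\star$ and $S_\infty\leq S^\star_\infty$ on $\X$, with strict inequality wherever $\nu_\infty>0$. In particular, $\N(\nu)\leq\N^\star(\nu_\infty)$.
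\item Let $v\in\V^\star$. There are controls $\nu_n\in\V$, each using at most $\int_\X v$ doses, such that $\N(\nu_n)\to\N^\star(v)$.
\item Let $\nu\in\V$. For all small $\e>0$, there is $\nu_\e\in\V$, supported in $[0,\e]\times\X$, such that $\int_0^\infty\nu_\e\di t=\nu_\infty$ and $\N(\nu)\leq\N(\nu_\e)=\N^\star(\nu_\infty)+O(\e)$.
\end{enumerate}
\end{thrm}

\begin{rmrk}
The proof in \cite{ADP} works with the unknown $-\ln(S_\infty/S_0)$. A priori this function is only semi-continuous and may be infinite, and the source term of the relevant equation has no sign. This calls for a truncation and for a comparison principle subject to a spectral condition. The condition is checked through the Krein--Rutman theorem, an adjoint eigenfunction and a passage to the limit in the eigenvalues. The reverse inequality in \eqref{equiv} is proved separately, by a time rescaling, the Arzel\`a--Ascoli theorem and a uniqueness result.

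We work instead with $U=\lim_{t\to+\infty}u(t,\cdot)$, which is always continuous. The key point, Proposition \ref{prop key}, is that $U$ solves exactly the final size equation of the (IVP), with $I_0$ replaced by $I_0+r$ for an explicit $r$. The source term due to $I_0$ is positive, so that the ratio argument of section \ref{sec classical} applies. One inequality in \eqref{equiv} then holds because $r\geq0$ when $v=\nu_\infty$, and the other because $r$ is small for a fast campaign.
\end{rmrk}

The same tools solve the (IVP) when all ages are equally susceptible.

\begin{thrm}\label{th quali}
Assume that $\beta(x,y)=\beta(y)$, and let $0\leq K\leq\int_\X S_0$. Let $v_K\in\V^\star$ and $s\geq0$ satisfy
$$
\int_\X v_K=K,\qquad v_K=S_0\ \text{ on }\{\beta/\mu>s\},\qquad v_K=0\ \text{ on }\{\beta/\mu<s\}.
$$
Then $v_K$ is a maximizer for the (IVP).
\end{thrm}

Such a pair exists: take the least $s\geq0$ with $\int_{\{\beta/\mu>s\}}S_0\leq K$, and vaccinate a suitable fraction of $S_0$ on $\{\beta/\mu=s\}$. In \cite[Theorem 4]{ADP} this result is stated for $K<\min(\mu/\beta)\int_\X(\beta/\mu)S_0$, a restriction which the authors expected to be unnecessary.

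\section{Proofs of the results}

We use throughout the notation
$$
Bf(x):=\int_\X\frac{\beta(x,y)}{\mu(y)}f(y)\di y,\qquad g(z):=1-e^{-z},\qquad L:=\|\beta\|_{L^\infty}\int_\X(S_0+I_0).
$$
The operator $B$ preserves order and is bounded from $L^1(\X)$ to $C^0(\X)$. Moreover, $\min_\X BI_0>0$. Elements of $\V^\star$ are represented by functions such that $0\leq v\leq S_0$ everywhere.

\subsection{Existence of solutions and admissible controls}

By the Cauchy--Lipschitz theorem in $C^0(\X)^2$, system \eqref{syst} has a unique maximal solution for each continuous $\nu\geq0$. Let $u$ be given by \eqref{def u}. Integrating $\partial_t(Se^u)=-\nu e^u$ and $\partial_t(S+I)=-\nu-\mu I$ gives
\begin{align}
Se^{u}&=S_0-\int_0^t\nu e^{u}\di\tau,\label{id1}\\
S+I+\int_0^t\nu\di\tau+\mu\int_0^tI\di\tau&=S_0+I_0.\label{id2}
\end{align}
As long as $S\geq0$, we have $I\geq0$: indeed $e^{\mu t}I$ solves a linear equation with a non-negative kernel, whose Picard iterates are non-negative. Then \eqref{id2} yields $S+I\leq S_0+I_0$, so that the solution does not blow up and
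\begin{equation}\label{bound u}
0\leq u(t,x)\leq Lt.
\end{equation}
All this applies to $(S^\star,I^\star)$, in the space of bounded measurable functions, with $(S_0-v,0)$ in place of $(S_0,\nu)$. In that case \eqref{id1} shows that $S^\star\geq0$, and the solution is global.

\begin{lem}\label{lem adm}
Let $\nu\geq0$ be continuous and supported in $[0,\e]\times\X$. If $e^{L\e}\nu_\infty<S_0$ on $\X$, then $\nu\in\V$.
\end{lem}

\begin{proof}
Suppose that there is a first time $t$ at which $\min_\X S(t,\cdot)=0$. Then \eqref{bound u} holds up to that time, and \eqref{id1} gives $Se^u\geq S_0-e^{L\e}\nu_\infty>0$ at time $t$, a contradiction. Hence $S$ remains positive and the solution is global.
\end{proof}

\subsection{Long-time behavior of the solutions}

Let $\nu\in\V$ and $v\in\V^\star$ be arbitrary. In \eqref{id2}, the terms other than $I$ are monotone in $t$ and bounded. Therefore $I(t,x)$ has a limit as $t\to+\infty$, which is $0$ because $\int_0^\infty I(\tau,x)\di\tau<+\infty$. Since $u=B(\mu\int_0^tI\di\tau)$, monotone convergence in \eqref{id1}--\eqref{id2} shows that $u(t,\cdot)$ increases to a function $U$ with
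\begin{equation}\label{lim}
U=B(I_0+S_0-S_\infty-\nu_\infty),\qquad S_\infty=e^{-U}\Big(S_0-\int_0^\infty\nu e^u\di t\Big).
\end{equation}
Likewise, the cumulative force of infection of $(S^\star,I^\star)$ increases to a function $U^\star$ with
\begin{equation}\label{lim star}
U^\star=B(I_0+S_0-S^\star_\infty-v),\qquad S^\star_\infty=e^{-U^\star}(S_0-v).
\end{equation}
The functions $U$ and $U^\star$ are non-negative, and they are continuous because they lie in the range of $B$. We compare them by means of the map
$$
F_v(W):=W-B\big((S_0-v)\,g(W)\big).
$$

\begin{prop}\label{prop key}
Define
\begin{equation}\label{def r}
r:=(v-\nu_\infty)\,g(U)+e^{-U}\int_0^\infty\nu\,(e^u-1)\di t.
\end{equation}
Then
\begin{equation}\label{final}
F_v(U^\star)=BI_0,\qquad F_v(U)=B(I_0+r),
\end{equation}
and
\begin{equation}\label{gap}
(S^\star_\infty+v)-(S_\infty+\nu_\infty)=(S_0-v)\big(g(U)-g(U^\star)\big)+r.
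\end{equation}
\end{prop}

\begin{proof}
The formulas for $S^\star_\infty$ and $S_\infty$ in \eqref{lim star} and \eqref{lim} give
\begin{align*}
S_0-S^\star_\infty-v&=(S_0-v)\,g(U^\star),\\
S_0-S_\infty-\nu_\infty&=(S_0-\nu_\infty)\,g(U)+e^{-U}\int_0^\infty\nu\,(e^u-1)\di t=(S_0-v)\,g(U)+r.
\end{align*}
Inserting these two lines in the formulas for $U^\star$ and $U$ gives \eqref{final}. Subtracting them gives \eqref{gap}.
\end{proof}

\subsection{The optimization problem}

Both inequalities in \eqref{equiv} will come from the next lemma.

\begin{lem}[Comparison]\label{lem comp}
Let $v\in\V^\star$, let $\theta\geq1$, and let $W_1,W_2\in C^0(\X)$ be non-negative. If $F_v(W_2)>0$ and $F_v(W_1)\leq\theta F_v(W_2)$ on $\X$, then $W_1\leq\theta W_2$.
\end{lem}

\begin{proof}
We have $W_2\geq F_v(W_2)>0$, so $W_1/W_2$ reaches its maximum $m$ at some point $x_0$. We may assume that $m>1$. As $g$ is increasing and concave with $g(0)=0$, we have $g(W_1)\leq g(mW_2)\leq m\,g(W_2)$. Together with $W_1(x_0)=mW_2(x_0)$, this gives
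$$
m\,F_v(W_2)(x_0)\leq F_v(W_1)(x_0)\leq\theta\,F_v(W_2)(x_0),
$$
whence $m\leq\theta$.
\end{proof}

\subsubsection{Upper bound on $\N$}

\begin{proof}[Proof of Theorem \ref{th main} (i)]
Since $S\geq0$ and $u\geq0$, \eqref{id1} shows that $\nu_\infty\leq S_0$, so $v=\nu_\infty$ belongs to $\V^\star$. For this choice of $v$, the first term in \eqref{def r} vanishes and $r\geq0$. By \eqref{final}, $0<F_v(U^\star)\leq F_v(U)$. Lemma \ref{lem comp} with $\theta=1$ gives $U^\star\leq U$, and \eqref{gap} yields
$$
S^\star_\infty-S_\infty\geq r\geq0.
$$
Finally, $u>0$ for $t>0$, because $u$ is non-decreasing in $t$ and $\partial_tu(0,\cdot)=B(\mu I_0)>0$. Hence $r>0$ wherever $\nu_\infty>0$.
\end{proof}

\subsubsection{Construction of a maximizing sequence}

We first bound the cost of a delay.

\begin{prop}\label{prop error}
There is a constant $C$, depending only on $S_0,I_0,\beta,\mu$, such that, for all $\nu\in\V$ and $v\in\V^\star$,
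\begin{equation}\label{error}
|\N^\star(v)-\N(\nu)|\leq C\Big(\|v-\nu_\infty\|_{L^1}+\int_\X\int_0^\infty t\,\nu(t,x)\di t\di x\Big).
\end{equation}
\end{prop}

\begin{proof}
Set $\delta:=\|Br\|_{L^\infty}/\min_\X BI_0$. By \eqref{final},
$$
(1-\delta)F_v(U^\star)\leq F_v(U)\leq(1+\delta)F_v(U^\star).
$$
Lemma \ref{lem comp} gives $U\leq(1+\delta)U^\star$. We also have $(1-\delta)U^\star\leq U$: this is trivial if $\delta\geq1$, and otherwise it is Lemma \ref{lem comp} with $\theta=1/(1-\delta)$. Thus $|U-U^\star|\leq\delta U^\star\leq\delta B(I_0+S_0)$. Since $g$ is $1$-Lipschitz on $\R^+$, integrating \eqref{gap} gives
$$
|\N^\star(v)-\N(\nu)|\leq\delta\int_\X S_0\,B(I_0+S_0)+\|r\|_{L^1}\leq C'\|r\|_{L^1},
$$
where $C'$ depends only on the data, because $B:L^1\to C^0$ is bounded. Now $u\leq U$ and \eqref{bound u} imply $0\leq e^{-U}(e^u-1)\leq1-e^{-u}\leq Lt$. Hence $|r|\leq|v-\nu_\infty|+L\int_0^\infty t\,\nu\di t$, and \eqref{error} follows.
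\end{proof}

Fix a continuous $\phi:\R^+\to\R^+$, supported in $[0,1]$, with integral $1$. For $w\in C^0(\X)$ such that $0\leq w<S_0$, we consider, as in \cite{ADP}, the fast campaign
$$
\nu^w_\e(t,x):=\frac1\e\,\phi\Big(\frac t\e\Big)\,w(x).
$$
Its integral in time is $w$. Since $\max_\X(w/S_0)<1$, Lemma \ref{lem adm} shows that $\nu_\e^w\in\V$ for all small $\e$. For such $\e$, \eqref{error} gives
\begin{equation}\label{pulse}
|\N^\star(v)-\N(\nu^w_\e)|\leq C\big(\|v-w\|_{L^1}+\e\|S_0\|_{L^1}\big)\qquad\text{for all }v\in\V^\star.
\end{equation}

\begin{proof}[End of the proof of Theorem \ref{th main}]
\emph{Step 1. Proof of (ii) and of \eqref{equiv}.} Let $v\in\V^\star$ and $k:=\int_\X v$. By density and truncation, there are continuous functions $f_n$ with $0\leq f_n\leq S_0$ and $\|f_n-v\|_{L^1}\leq1/n$. Then $w_n:=\frac{k}{k+1/n}f_n$ satisfies
$$
0\leq w_n<S_0,\qquad\int_\X w_n\leq k,\qquad\|w_n-v\|_{L^1}\leq\frac2n.
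$$
Take $\nu_n:=\nu^{w_n}_{\e_n}$, with $\e_n\leq1/n$ so small that $\nu_n\in\V$. This control uses at most $k$ doses, and $\N(\nu_n)\to\N^\star(v)$ by \eqref{pulse}. This proves (ii), hence the inequality $\geq$ in \eqref{equiv}. The inequality $\leq$ follows from (i).

\medskip
\emph{Step 2. Proof of (iii).} If $\nu\equiv0$, take $\nu_\e\equiv0$. Otherwise, let $v=\nu_\infty$. By (i), on the non-empty open set $\{\nu_\infty>0\}$ we have $0\leq S_\infty<S^\star_\infty\leq S_0-\nu_\infty$. It follows that $\N(\nu)<\N^\star(\nu_\infty)$ and that $\nu_\infty<S_0$ on $\X$. We can therefore take $\nu_\e:=\nu^w_\e$ with $w=\nu_\infty$. By \eqref{pulse}, $\N(\nu_\e)=\N^\star(\nu_\infty)+O(\e)$, which exceeds $\N(\nu)$ for small $\e$.
\end{proof}

\subsection{Qualitative properties}

\begin{proof}[Proof of Theorem \ref{th quali}]
Write $b:=\beta/\mu$, and let $v\in\V^\star$ satisfy $\int_\X v\leq K$. As in the bathtub principle \cite{LL}, we integrate the pointwise inequality $(b-s)(v_K-v)\geq0$ and find
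\begin{equation}\label{bath}
\int_\X b\,(v_K-v)\geq s\int_\X(v_K-v)\geq0.
\end{equation}
Here $Bf$ is the constant $\int_\X bf$. The functions $U^\star$ and $U^\star_K$ associated with $v$ and $v_K$ by \eqref{lim star} are thus constants. By \eqref{bath} and \eqref{final},
$$
F_v(U^\star_K)=U^\star_K-g(U^\star_K)\int_\X b\,(S_0-v)\leq F_{v_K}(U^\star_K)=BI_0=F_v(U^\star),
$$
so $U^\star_K\leq U^\star$ by Lemma \ref{lem comp}. Using \eqref{lim star}, we conclude that
$$
\N^\star(v)=\int_\X S_0-g(U^\star)\int_\X(S_0-v)\leq\int_\X S_0-g(U^\star_K)\int_\X(S_0-v_K)=\N^\star(v_K),
$$
which is the claim.
\end{proof}

\end{document}
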